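# Optimal dimension dependence of a sketched Levenberg–Marquardt method for low-rank nonlinear least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable dimension sketched Levenberg–Marquardt method of Bellavia, Malaspina and Morini is known to reach a gradient of norm $\tau$ in $O((n/\ell_{\min})\tau^{-2})$ iterations, where $n$ is the number of variables and $\ell_{\min}$ is the smallest sketch size. We strengthen this theorem in two ways. With no further assumption on the problem, tying the sketch size to the steplength reduces $n/\ell_{\min}$ to a fractional power, whose exponent we determine exactly. If the Jacobian has rank at most $r$, and its rank is locally constant near stationary points, then $n$ disappears from the $\tau^{-2}$ term. The expected number of Jacobian-vector products falls from $O(n\tau^{-2})$ to $O(r\tau^{-2}+n\tau^{-1})$. This is optimal when $n\gtrsim r/\tau$: we prove that every randomized algorithm based on such products needs $\Omega(n\tau^{-1})$ of them, already for $r=2$.

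## 1. Introduction

We study the cost of finding a point with $\|\nabla f(x)\|\le\tau$ for the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$ and $n$ is large. All norms are Euclidean or spectral unless marked otherwise.

A random subspace method computes its step in the row space of a random $\ell\times n$ matrix. An iteration then needs $\ell$ Jacobian-vector products and no product with $J^T$. The framework of Cartis, Fowkes and Shao [3, 15] gives $O(\tau^{-2})$ iterations with high probability. However, the constant contains the squared norm of the sketch, which is of order $n/\ell$. The resulting total of $O(n\tau^{-2})$ products is that of the unsketched method. For general smooth problems it is still the best known bound for these methods; see [4].

Bellavia, Malaspina and Morini [1] proposed a sketched Levenberg–Marquardt method with variable $\ell$, aimed at problems with low-rank Jacobian. Their main result [1, Theorem 3.10] requires the sketch to be accurate with probability above $3/4$. For the usual distributions it gives at best $O((n/\ell_{\min})\tau^{-2})$ iterations. Neither the growth of $\ell$ nor the low rank reduces the factor $n/\ell_{\min}$, and the total number of products is not estimated.

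We prove a sharper form of that theorem (Theorem 3.9) and draw two consequences. First, suppose that a failed iteration multiplies the steplength by $\gamma$ and the size by $\gamma^{-\alpha}$. Under the assumptions of [1] on the problem, the number of iterations is then

$$O\big((n/\ell_{\min})^{1/(1+\alpha)}\,\tau^{-2}\big),$$

and the exponent is exact (Corollary 4.1 and Proposition 5.1). Second, suppose that $J$ has rank at most $r$ and satisfies a uniform version of the constant rank condition used for the local analysis in [1]. Then, with $\ell_{\min}=r$, the expected number of products is

$$O\big(r\,\tau^{-2}+n\,\tau^{-1}\big) \tag{1.2}$$

(Theorem 4.5). We need no error bound, small residual or second derivative. The gain over $n\tau^{-2}$ is of order $\min\{n/r,1/\tau\}$. Theorem 5.5 shows that (1.2) is optimal, among all randomized algorithms that use residuals and Jacobian-vector products, when $r\ge2$ and $n\gtrsim r/\tau$. We do not claim optimality for smaller $n$.

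The closest results on reduced dimension dependence assume other kinds of structure. They concern low-rank Hessians or functions of a few fixed linear combinations of the variables [6, 8], Hessians of small trace norm [19, 21], or convex functions with a fixed smoothness matrix [12]. A low-rank Jacobian gives none of these. For example, $F(x)=\|x\|^2-1$ has a Jacobian of rank one away from the origin, while $\nabla^2f(x)$ has $n-1$ eigenvalues equal to $2F(x)$. Sener and Koltun [14] exploit nonlinear low-dimensional structure by learning a parametric model of it, whereas our sketches are oblivious. Related lower bounds count full linearizations [18] or function values on general smooth problems [13].

Section 2 states the algorithm and Section 3 proves the general complexity theorem. Section 4 derives the two consequences, and Section 5 gives the lower bounds. The appendix treats the matrix distributions and contains two proofs.

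## 2. A step search algorithm with sketches of variable size

Write $J_k=J(x_k)$ and $g_k=\nabla f(x_k)=J_k^TF(x_k)$. Given a sketch $M_k\in\mathbb R^{\ell_k\times n}$, the method of [1] approximately minimizes

$$\tfrac12\|J_kM_k^T\widehat s+F(x_k)\|^2+\tfrac12\mu_k\|\widehat s\|^2 .$$

With $B_k=M_kJ_k^TJ_kM_k^T+\mu_kI$, the approximate minimizer must satisfy

$$B_k\widehat s_k=-M_kg_k+\rho_k,\qquad \|\rho_k\|\le\eta_k\|M_kg_k\|,\qquad \widehat s_k^T\rho_k\le0. \tag{2.1}$$

The last condition holds with equality for an exact solve and for LSQR started at zero. The same orthogonality is used in [1, Lemma 2.1].

> **Algorithm 2.1. Sketched step search: $k$-th iteration**
>
> Given $c,\gamma\in(0,1)$, $\eta_{\max}\in[0,1)$, $t_{\max}>0$, $0<\mu_{\min}\le\mu_{\max}$, and integers $1\le\ell_{\min}\le\ell_{\max}\le n$. Given $x_k$ and $t_k$, with $t_0=t_{\max}$.
>
> **Step 1.** Choose an integer $\ell_k\in[\ell_{\min},\ell_{\max}]$, $\mu_k\in[\mu_{\min},\mu_{\max}]$ and $\eta_k\in[0,\eta_{\max}]$.
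>
> **Step 2.** Draw $M_k$, compute $\widehat s_k$ satisfying (2.1), and put $s_k=M_k^T\widehat s_k$.
>
> **Step 3.** The iteration is *successful* if
> $$f(x_k+t_ks_k)<f(x_k)+c\,t_k\,g_k^Ts_k. \tag{2.2}$$
> In that case put $x_{k+1}=x_k+t_ks_k$ and $t_{k+1}=\min\{t_{\max},t_k/\gamma\}$. Otherwise put $x_{k+1}=x_k$ and $t_{k+1}=\gamma t_k$.

The choices in Step 1 may depend on the whole past, so both size updates of [1] are included.

We have $t_k=t(j_k)$, where $t(j)=t_{\max}\gamma^j$ and $j_k\ge0$ is an integer that we call the *level*. The level starts at zero, rises by one after a failure, and falls by one after a success unless it is already zero. Some of our results concern the rule

$$\ell_k=\lceil\lambda(j_k)\rceil,\qquad \lambda(j)=\min\{\ell_{\max},\ \ell_{\min}\widehat\gamma^{-j}\},\qquad \widehat\gamma=\gamma^\alpha,\quad\alpha\ge0. \tag{2.3}$$

For $\alpha>0$ this is the update of [1, Algorithm 2.1] started at $\ell_{\min}$, with one change: rounding and the cap $\ell_{\max}$ are applied to the size used, and not to the stored value.

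Iteration $k$ uses $J_k$ only through the $\ell_k$ columns of $J_kM_k^T$, and it evaluates $F$ at one new point. We therefore measure the cost by

$$N_\tau=\inf\{k:\|g_k\|\le\tau\},\qquad W_\tau=\sum_{k<N_\tau}\ell_k .$$

**Lemma 2.1.** *The number $q_k=-g_k^Ts_k$ satisfies*

$$q_k\ge\mu_{\min}\|\widehat s_k\|^2,\qquad q_k\ge(1-\eta_{\max})^2\|M_kg_k\|^2/\|B_k\|.$$

*In particular, $f(x_k)$ is nonincreasing.*

*Proof.* By (2.1), $q_k=\widehat s_k^TB_k\widehat s_k-\widehat s_k^T\rho_k\ge\widehat s_k^TB_k\widehat s_k$. The right-hand side is at least $\mu_{\min}\|\widehat s_k\|^2$ and at least $\|B_k\widehat s_k\|^2/\|B_k\|$. Moreover $\|B_k\widehat s_k\|\ge(1-\eta_{\max})\|M_kg_k\|$. Monotonicity follows from (2.2). ∎

## 3. Complexity analysis

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$. Fix $\tau>0$ and suppose $\|g_0\|>\tau$, since otherwise $N_\tau=0$.

**Assumption 3.1.** *The function $f$ is bounded below by $f_*$, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.*

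We describe the structure of the problem by two numbers.

**Definition 3.2.** *A pair $(r,K)$, with $1\le r\le n$ and $K\ge0$, is admissible if the following holds. For each $x\in\mathcal L$ there is an orthogonal projector $P(x)$ of rank at most $r$, Borel in $x$, such that $P(x)\nabla f(x)=\nabla f(x)$ and, for all $s\in\mathbb R^n$,*

$$f(x+s)\le f(x)+\nabla f(x)^Ts+L\|P(x)s\|^2+K\|\nabla f(x)\|\,\|s\|^2+LK^2\|s\|^4. \tag{3.1}$$

Under Assumption 3.1 the pair $(n,0)$ is always admissible, with $P(x)=I$. Fixing an admissible pair, as we now do, is therefore no restriction. The algorithm does not know $K$ or $P$. The term proportional to $\|\nabla f(x)\|$ resembles the generalized smoothness of [20].

**Definition 3.3.** *Let $\varepsilon\in(0,1)$ and $\sigma_\dagger>0$, and let $a(j),b(j)$ be positive nonincreasing sequences. Iteration $k$ is true if*

$$\|M_kg_k\|^2\ge(1-\varepsilon)\|g_k\|^2,\quad \|M_kJ_k^T\|^2\le\sigma_\dagger,\quad \|M_kP(x_k)\|^2\le a(j_k),\quad \|M_k\|^2\le b(j_k).$$

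*Otherwise it is false.*

For $P=I$ and $a=b=M_{\max}^2$, these are the conditions of Definition 3.2 and Assumption 3.4 in [1]. Let $\mathcal F_k$ be the $\sigma$-algebra generated by everything that precedes the draw of $M_k$.

**Assumption 3.4.** *There is $\delta_M\in(0,1/2)$ such that $\mathbb P(\text{iteration }k\text{ is true}\mid\mathcal F_k)\ge1-\delta_M$ for all $k$. If $K>0$, then also $\delta_M<1-\gamma^\nu$ for some $\nu\in(0,1)$.*

For the value $\gamma=1/2$ used in [1], the second requirement follows from the first. Assumptions 3.1 and 3.4 are in force throughout this section. Put

$$\xi=\frac{(1-\eta_{\max})^2(1-\varepsilon)}{\sigma_\dagger+\mu_{\max}},\qquad \bar\mu=\frac{(1-c)\mu_{\min}}3 .$$

**Lemma 3.5.** *If iteration $k$ is true, then $q_k\ge\xi\|g_k\|^2$. If it is also successful, then $f(x_k)-f(x_{k+1})\ge c\,\xi\,t_k\|g_k\|^2$.*

*Proof.* Use Lemma 2.1, the bound $\|B_k\|\le\sigma_\dagger+\mu_{\max}$, and (2.2). ∎

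In the next lemma the bound $b$ on the full sketch appears only multiplied by the gradient norm.

**Lemma 3.6.** *A true iteration $k<N_\tau$ is successful if*

$$t_kL\,a(j_k)\le\bar\mu\qquad\text{and}\qquad t_kK\|g_k\|\,b(j_k)\le\bar\mu .$$

*Proof.* We drop indices and write $\mu=\mu_{\min}$. Lemma 3.5 gives $q>0$. Lemma 2.1 gives $\|Ps\|^2\le aq/\mu$ and $\|s\|^2\le bq/\mu$. Since $q=-g^TPs\le\|g\|\|Ps\|$, we also have $q\le a\|g\|^2/\mu$.

Let $X=tLa/\mu$ and $Y=tK\|g\|b/\mu$. Both are at most $(1-c)/3$. By (3.1),

$$f(x+ts)-f(x)+tq\le tq\Big(X+Y+\frac{LK^2t^3b^2q}{\mu^2}\Big)\le tq\,(X+Y+XY^2)<(1-c)\,tq .$$

This is (2.2). ∎

Let $j_*$ be the least integer $j\ge0$ such that

$$t(j)\max\{L\,a(j),\ K\tau\,b(j)\}\le\bar\mu, \tag{3.2}$$

and put

$$H=\frac{f(x_0)-f_*}{c\,\xi\,\gamma^2\,t(j_*)\,\tau^2}.$$

Because (3.2) contains $\tau$ in place of $\|g_k\|$, a true iteration may still fail at a level $j_k\ge j_*$. We call iteration $k$ *steep* if

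$$k<N_\tau,\qquad j_k\ge j_*,\qquad t_kK\|g_k\|\,b(j_k)>\bar\mu .$$

Let $S$ be the number of steep iterations, so that $S=0$ when $K=0$. Let $\Phi_N$ be the number of false iterations among the first $N$. Apart from the term $S$, the following count is standard; see [5, 10].

**Lemma 3.7.** *Every integer $0\le N\le N_\tau$ satisfies $N\le j_*+2(H+S+\Phi_N)$.*

*Proof.* Call $k<N$ exceptional if it is false, or steep, or true and successful with $j_k\le j_*$. By Lemma 3.5 there are at most $H$ iterations of the last kind.

Let $k<N$ be nonexceptional. If $j_k<j_*$, the iteration is unsuccessful. If $j_k\ge j_*$, it is successful by Lemma 3.6, and hence $j_k>j_*$. In both cases $|j_k-j_*|$ decreases by one. An exceptional iteration increases this quantity by at most one. Therefore

$$0\le|j_N-j_*|\le j_*-N+2(H+S+\Phi_N).\qquad∎$$

It remains to control $S$. The difficulty is that a sequence of failures at a point with a large gradient may end in a false success, which need not decrease $f$ appreciably. We show that these failures are nevertheless paid for in conditional expectation. For $K>0$ put

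$$\vartheta=\ln\big((1-\delta_M)\gamma^{-\nu}\big)>0 .$$

**Lemma 3.8.** *If $K>0$, then*

$$\mathbb E[S]\le\mathbb E\Big[\sum_{k\ \mathrm{steep}}\frac{b(j_*)}{b(j_k)}\Big]\le\frac H\vartheta,\qquad \mathbb P(S\ge z)\le\exp\Big(-\frac{\vartheta z}{4H^\nu}\Big)\quad\text{for }z\ge\frac{4H}\vartheta .$$

*Proof.* The proof is in Appendix A.2. ∎

**Theorem 3.9.** *Let Assumptions 3.1 and 3.4 hold, and let $(r,K)$ be admissible. Put $\bar S=H/\vartheta$ if $K>0$ and $\bar S=0$ if $K=0$, and let*

$$\kappa=1-2\delta_M,\qquad \bar N=(j_*+2H+2\bar S)/\kappa .$$

*(i) For any choice of sizes in Algorithm 2.1, $\mathbb E[N_\tau]\le\bar N$. For every integer $N\ge16\bar N$,*

$$\mathbb P(N_\tau\ge N)\le\exp\Big(-\frac{\kappa^2N}{32}\Big)+\exp\Big(-\frac{\kappa\vartheta N}{32H^\nu}\Big),$$

*where the second term is omitted if $K=0$.*

*(ii) Suppose that the sizes follow (2.3), that $b(j)\lambda(j)$ is constant, and that $\widehat\kappa=\widehat\gamma-(1+\widehat\gamma)\delta_M>0$. Then*

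$$\mathbb E[W_\tau]\le6\,\lambda(j_*)\,\bar N/\widehat\kappa .$$

*Proof.* (i) Let $N'=\min\{N,N_\tau\}$. Since $\{k<N'\}\in\mathcal F_k$, we have $\mathbb E[\Phi_{N'}]\le\delta_M\mathbb E[N']$. Lemmas 3.7 and 3.8 give $\mathbb E[N']\le\bar N$. Letting $N\to\infty$ proves the first claim.

Now let $N\ge16\bar N$. Suppose that $N_\tau\ge N$, $\Phi_N<(\delta_M+\kappa/8)N$ and $S<\kappa N/8$. Lemma 3.7 would give $\kappa N/2<j_*+2H\le\kappa\bar N$, which is impossible. Hence

$$\mathbb P(N_\tau\ge N)\le\mathbb P\big(\Phi_N\ge(\delta_M+\kappa/8)N\big)+\mathbb P(S\ge\kappa N/8).$$

The Azuma–Hoeffding inequality bounds the first term by $\exp(-2N(\kappa/8)^2)$. The second vanishes if $K=0$. If $K>0$, Lemma 3.8 applies to it, because $\kappa N/8\ge4\bar S$.

(ii) Write $\lambda_*=\lambda(j_*)$. Let $Z$ be the sum of $\lambda(j_k)$ over the iterations $k<N'$ with $j_k>j_*$. Let $Z_u$ and $Z_f$ be the parts of $Z$ due to unsuccessful and to false iterations, respectively.

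The level starts at zero. Hence each success at a level $j>j_*$ can be matched with a distinct earlier failure at level $j-1$. Since $\widehat\gamma\lambda(j)\le\lambda(j-1)$,

$$\widehat\gamma\,(Z-Z_u)\le Z_u+\lambda_*N' .$$

By Lemma 3.6, a failure above level $j_*$ is false or steep. Also $\lambda(j_k)=\lambda_*b(j_*)/b(j_k)$. Lemma 3.8 therefore gives

$$\mathbb E[Z_u]\le\mathbb E[Z_f]+\lambda_*\bar S\le\delta_M\mathbb E[Z]+\lambda_*\bar S .$$

The variable $Z$ is bounded, so the two inequalities yield

$$\widehat\kappa\,\mathbb E[Z]\le\lambda_*(2\bar S+\bar N)\le2\lambda_*\bar N .$$

Finally, $\sum_{k<N'}\ell_k\le2(\lambda_*N'+Z)$ and $\widehat\kappa\le1$. Take expectations and let $N\to\infty$. ∎

For $(r,K)=(n,0)$ and $a=b=M_{\max}^2$, part (i) recovers [1, Theorem 3.10] for $t_0=t_{\max}$, including its exponential tail, up to constants. It allows $\delta_M<1/2$, as in [10], and removes a factor $(\sigma_\dagger+\mu_{\max})/\mu_{\min}$ from the leading term. The gains in $n$ and $\tau$ come from other choices of $a$, $b$ and $(r,K)$.

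## 4. The effect of the size $\ell_k$ and of the rank

Appendix A.1 shows that, whenever $\ell_k\ge\lambda(j_k)$, we may take

$$a(j)=\beta\max\{1,r/\lambda(j)\},\qquad b(j)=\beta n/\lambda(j). \tag{4.1}$$

For scaled Gaussian matrices $\beta$ depends only on $\delta_M$. For 1-hashing matrices $\beta=O(\log^2(n/\delta_M))$. Define

$$D=\max\Big\{r,\frac{nK\tau}L\Big\},\qquad A=\max\Big\{1,\frac{\beta Lt_{\max}}{\bar\mu}\Big\},\qquad Q=1+\frac{f(x_0)-f_*}{c\,\xi\,t_{\max}\tau^2},$$

$$\Gamma=\max\Big\{A,\ \frac{AD}{\ell_{\max}},\ \Big(\frac{AD}{\ell_{\min}}\Big)^{1/(1+\alpha)}\Big\}.$$

**Corollary 4.1.** *Let the assumptions of Theorem 3.9 hold with the sequences (4.1). Then $\bar N\le C\,\Gamma Q$. Under the conditions of part (ii),*

$$\mathbb E[W_\tau]\le C\max\{A^{1+\alpha}\ell_{\min},\ AD\}\,Q .$$

*The constant $C$ depends only on $\gamma,\alpha,\delta_M,\nu$.*

*Proof.* Put $y=\gamma^{-j}$, so that $\lambda(j)=\min\{\ell_{\max},\ell_{\min}y^\alpha\}$. Condition (3.2) holds if $y\ge A$ and $y\lambda(j)\ge AD$, and hence if $y\ge\Gamma$. Since $\Gamma\ge1$, it follows that $\gamma^{-j_*}\le\Gamma/\gamma$. Thus $H\le\Gamma Q/\gamma^3$ and $j_*\le\Gamma/(\gamma\ln(1/\gamma))$, which bounds $\bar N$.

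Next, $\lambda(j_*)\le\widehat\gamma^{-1}\min\{\ell_{\max},\ell_{\min}\Gamma^\alpha\}$. Checking the three possible values of $\Gamma$ gives

$$\Gamma\min\{\ell_{\max},\ell_{\min}\Gamma^\alpha\}\le\max\{A^{1+\alpha}\ell_{\min},AD\}.$$

Now apply Theorem 3.9(ii). ∎

Take $(r,K)=(n,0)$, rule (2.3) and $\ell_{\max}=n$, and regard $\sigma_\dagger$ as a constant, as in [1]. For fixed $\beta$ and $\tau\le1$ we obtain, with no structural assumption,

$$\bar N=O\big((n/\ell_{\min})^{1/(1+\alpha)}\tau^{-2}\big),\qquad \mathbb E[W_\tau]=O(n\tau^{-2}). \tag{4.2}$$

For instance, $\widehat\gamma=\gamma$ replaces $n/\ell_{\min}$ by its square root.

To reduce the number of products as well, we use the rank of $J$.

**Assumption 4.2.** *There are $r\in\{1,\dots,n\}$, $\sigma,L_0>0$ and $\tau_0\in(0,\infty]$ such that, for every $x\in\mathcal L$ with $\|\nabla f(x)\|\le\tau_0$:*

1. *$J(x)$ has rank at most $r$, and its nonzero singular values are at least $\sigma$;*
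2. *if $\|y-x\|<\sigma/(2L_0)$, then $\operatorname{rank}J(y)=\operatorname{rank}J(x)$ and $\|J(y)-J(x)\|\le L_0\|y-x\|$.*

This is a uniform version of Assumptions 5.1 and 5.2 in [1]. If $\mathcal L$ is compact and those two assumptions hold, with rank at most $r$, around each stationary point in $\mathcal L$, then a finite covering gives Assumption 4.2. The radius in item 2 can be made small by increasing $L_0$.

Most of a sketched step lies in $\ker J(x)$. The following quantitative form of the classical constant rank theorem shows that this part can be replaced by a second-order correction without changing the residual.

**Lemma 4.3.** *Let $x$ be as in Assumption 4.2. Put $P=J(x)^+J(x)$, where $^+$ denotes the pseudoinverse, and $K_0=6L_0/\sigma$. For every $s$ with $\|s\|\le1/K_0$ there is $p\in\mathbb R^n$ such that*

$$F(x+p)=F(x+s),\qquad\|p-Ps\|\le K_0\|s\|^2 .$$

*Proof.* Let $R=\sigma/(2L_0)=3/K_0$. For $\|z\|<R$ define

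$$\Psi(z)=J(x)^+\big(F(x+z)-F(x)\big)+(I-P)z .$$

Then $\Psi'(z)-I=J(x)^+(J(x+z)-J(x))$, and so

$$\|\Psi'(z)-I\|\le\frac{\|z\|}{2R}<\frac12,\qquad\|\Psi(z)-z\|\le\frac{\|z\|^2}{4R}. \tag{4.3}$$

Thus $\Psi$ is a $C^1$ diffeomorphism onto its image, and $\|\Psi(z)\|\ge\frac34\|z\|$. The image contains every $w$ with $\|w\|<R/2$, because $z\mapsto w+z-\Psi(z)$ is a contraction of the closed ball of radius $2\|w\|$ into itself.

The matrix $P\Psi'(z)=J(x)^+J(x+z)$ has the rank of $P$, which is also the rank of $J(x+z)$. Its kernel contains $\ker J(x+z)$, so the two kernels coincide. Hence $J(x+z)\Psi'(z)^{-1}v=0$ whenever $Pv=0$. Integrating along the segment from $w$ to $Pw$ gives

$$F(x+\Psi^{-1}(w))=F(x+\Psi^{-1}(Pw))\qquad\text{for }\|w\|<R/2 .$$

Let $\|s\|\le R/3$ and $w=\Psi(s)$. Then $\|w\|\le\frac{13}{12}\|s\|<R/2$. The vector $p=\Psi^{-1}(Pw)$ satisfies $F(x+p)=F(x+s)$ and $\|p\|\le\frac43\|w\|\le2\|s\|$. By (4.3),

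$$\|p-Ps\|\le\|p-\Psi(p)\|+\|\Psi(s)-s\|\le\frac{5\|s\|^2}{4R}\le K_0\|s\|^2.\qquad∎$$

**Lemma 4.4.** *Under Assumptions 3.1 and 4.2, the pair $(r,K)$ is admissible with*

$$K=\max\{6L_0/\sigma,\ L/(2\tau_0)\}.$$

*Proof.* Let $x\in\mathcal L$ and $g=\nabla f(x)$. Assumption 3.1 gives

$$f(x+s)\le f(x)+g^Ts+\tfrac L2\|s\|^2. \tag{4.4}$$

If $\|g\|>\tau_0$, let $P(x)$ project onto the span of $g$. Then (3.1) follows from $L/2\le K\|g\|$.

Otherwise let $P(x)=P=J(x)^+J(x)$, which fixes $g=J(x)^TF(x)$. If $\|s\|>1/K$, then $\frac L2\|s\|^2\le LK^2\|s\|^4$, and (4.4) implies (3.1). If $\|s\|\le1/K$, take $p=Ps+e$ from Lemma 4.3, with $\|e\|\le K\|s\|^2$. Applying (4.4) to $p$ gives

$$f(x+s)=f(x+p)\le f(x)+g^Ts+\|g\|\|e\|+L\|Ps\|^2+L\|e\|^2,$$

which implies (3.1). ∎

**Theorem 4.5.** *Let Assumptions 3.1 and 4.2 hold, and suppose that $\operatorname{rank}J\le r$ and $\|J\|\le J_{\max}$ on $\mathcal L$. Run Algorithm 2.1 with scaled Gaussian sketches and $\ell_{\min}\ge r$. Let $\tau\in(0,1]$ and $\nu\in(0,1)$.*

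*(i) For any choice of sizes, in particular for either update of [1],*

$$\mathbb E[N_\tau]\le\bar N\le C\Big(\frac1{\tau^2}+\frac n{\ell_{\min}\,\tau}\Big).$$

*(ii) For rule (2.3) with $\ell_{\max}=n$,*

$$\mathbb E[N_\tau]\le\bar N\le\frac C{\tau^2}\Big(1+\Big(\frac{n\tau}{\ell_{\min}}\Big)^{1/(1+\alpha)}\Big),\qquad \mathbb E[W_\tau]\le C\Big(\frac{\ell_{\min}}{\tau^2}+\frac n\tau\Big).$$

*In both cases $\mathbb P(N_\tau\ge N)\le2\exp(-N^{1-\nu}/C)$ for integers $N\ge16\bar N$. The constant $C$ depends only on $L$, $J_{\max}$, $f(x_0)-f_*$, the number $K$ of Lemma 4.4, and $\nu,c,\gamma,\alpha,t_{\max},\eta_{\max},\mu_{\min},\mu_{\max}$.*

*Proof.* Use the pair of Lemma 4.4. In case (i) set $\alpha=0$ in (4.1), so that $\ell_k\ge\lambda(j_k)$ in both cases. Fix

$$0<\delta_M<\min\{1-\gamma^\nu,\ \widehat\gamma/(1+\widehat\gamma)\}.$$

By Lemma A.1, Assumption 3.4 holds with (4.1) and $\sigma_\dagger=\beta J_{\max}^2$, where $\beta$ and $\varepsilon$ depend only on $\delta_M$. In Corollary 4.1 we then have $A=O(1)$, $Q=O(\tau^{-2})$, $D=O(\ell_{\min}+n\tau)$ and $D/n=O(1)$. This proves (i) and (ii). The tail bound follows from Theorem 3.9(i), since $H\le N$. ∎

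The choice $\ell_{\min}=r$ gives (1.2). The choice $\ell_{\min}=\min\{n,\lceil r+n\tau\rceil\}$ also gives (1.2), together with $O(\tau^{-2})$ iterations independently of $n$.

If $F=F_1\circ G$ with both maps of class $C^1$, it is enough to impose Assumption 4.2 on the Jacobian of $G$. Indeed, Lemma 4.3 can be applied to $G$, and Lemma 4.4 is unchanged. This covers the test problems with linear $G$ in [1, Section 6.1].

## 5. Lower bounds

### 5.1. Problems without a singular value gap

We first show that (4.2) is exact for Algorithm 2.1, even when $m=1$. Thus low rank alone does not give Theorem 4.5.

A *balanced* 1-hashing matrix has one entry $\pm1$ in each column, and $\lfloor n/\ell\rfloor$ or $\lceil n/\ell\rceil$ nonzero entries in each row. Random matrices of this kind are covered by (4.2); see Appendix A.1.

**Proposition 5.1.** *Let $n\ge2$ and $\tau\le1/2$. Run Algorithm 2.1 with rule (2.3), $\eta_k=0$ and balanced 1-hashing matrices. There is a problem with $m=1$, $L=1$, $f(x_0)-f_*=1/2$ and $\|M_kJ_k^T\|\le1$ on which every realization satisfies*

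$$N_\tau\ge c'(n/\ell_{\min})^{1/(1+\alpha)}\tau^{-2},\qquad W_\tau\ge c'n\tau^{-2}.$$

*Here $c'>0$ depends only on $c,\alpha,t_{\max},\mu_{\min},\mu_{\max}$.*

*Proof.* For $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$ let

$$f(x)=n+\tfrac12(1-2\tau u)^2+\tfrac12\|y\|^2,\qquad F=\sqrt{2f},\qquad x_0=0,\qquad f_*=n .$$

On $\mathcal L$ we have $\|J\|^2=\|\nabla f\|^2/(2f)\le1/(2n)$. Since $\|M_k\|^2\le n$, it follows that $\|M_kJ_k^T\|\le1$ and $q_k\le(1+\mu_{\max})\|\widehat s_k\|^2$.

The $u$-component of $s_k$ has modulus at most $\|\widehat s_k\|$. Its $y$-component therefore has squared norm at least $(n/\ell_k-2)\|\widehat s_k\|^2$. At a successful iteration $f$ strictly decreases, which forces $t_k(n/\ell_k-2)<2(1+\mu_{\max})$. Put $C_1=2(1+\mu_{\max}+t_{\max})$. Using $\ell_k\le2\ell_{\min}(t_{\max}/t_k)^\alpha$, we get

$$t_k\le C_1\ell_k/n,\qquad t_k\le(2C_1t_{\max}^\alpha\ell_{\min}/n)^{1/(1+\alpha)}. \tag{5.1}$$

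We may suppose $N_\tau<\infty$. The inequality $\|\nabla f\|\le\tau$ requires $u\ge1/(4\tau)$. Summing over the successful $k<N_\tau$, and using Lemma 2.1 and (2.2),

$$\frac1{16\tau^2}\le\Big(\sum t_k\|\widehat s_k\|\Big)^2\le\Big(\sum t_k\Big)\Big(\sum t_k\|\widehat s_k\|^2\Big)\le\frac{\sum t_k}{2c\mu_{\min}} .$$

Both claims now follow from (5.1). ∎

### 5.2. Problems of constant rank

A *forward algorithm* is any measurable randomized procedure that receives $x_0$ and makes adaptive queries $(x,z)\in\mathbb R^n\times\mathbb R^n$. Each query returns the exact values $F(x)$ and $J(x)z$. The algorithm *succeeds* if it queries a point $x\in\mathcal L$ with $\|\nabla f(x)\|\le\tau$; its output counts as a query. There is no restriction on memory or on the location of the queries. Algorithm 2.1 is a forward algorithm and succeeds within $2W_\tau$ queries.

We hide a long path, in the spirit of [9], and reveal a random orthonormal frame one vector at a time, as in [2]. The additional task is to keep the rank of $J$ constant, with a uniform gap, on the whole level set. We do this by making the level set a hollow tube around the path.

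Let $T\ge4$ be an integer with $T+9\le n/2$, and let $v_{-6},\dots,v_{T+2}\in\mathbb R^n$ be orthonormal. Let $\phi(u)=\exp(-1/(u(3-u)))$ on $(0,3)$ and $\phi=0$ elsewhere. Define

$$\psi(u)=\sum_{i=-5}^{T+2}\phi(u-i)\,v_i,\qquad d(x)=\min_{-3\le u\le T+3}\|x-\psi(u)\| .$$

Note that $\|\psi\|\le\sqrt3$ and that $\phi>1/2$ on $[1,2]$. Below, absolute constants do not depend on $n$, $T$ or the frame.

**Lemma 5.2.** *There are absolute constants $\varrho\in(0,1/4]$ and $a_0>0$ with the following properties. If $d(x)<\varrho$, the minimum defining $d(x)$ is attained at a unique $u(x)$, which is continuous in $x$. On the open set*

$$U=\{x:\ d(x)<\varrho,\ -3<u(x)<T+3\},$$

*the functions $u$ and $w=10d^2/\varrho^2-5$ are smooth, and their first and second derivatives are bounded by absolute constants. Moreover,*

$$\nabla u\perp\nabla w,\qquad\|\nabla u\|\ge a_0,\qquad\|\nabla w\|=20d/\varrho^2 .$$

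*Proof.* The proof is in Appendix A.3. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put

$$h(u)=3-\chi(-u)\,\chi(u-T)\,(1+u/T),\qquad \zeta=\chi(-u-1)\,\chi(u-T-1)\,\chi(w-3).$$

Define $x_0=\psi(0)+\varrho v_{-6}/\sqrt2$ and

$$F=\big(\zeta h(u)\cos u,\ \ \zeta h(u)\sin u,\ \ \zeta w,\ \ 3(1-\zeta)\big)\ \text{ on }U,\qquad F=(0,0,0,3)\ \text{ elsewhere}. \tag{5.2}$$

**Lemma 5.3.** *The problem (5.2) satisfies the hypotheses of Theorem 4.5 with $r=2$, $\tau_0=\infty$, $f_*=0$, $f(x_0)=2$, and absolute constants $L,L_0,\sigma,J_{\max}$. Moreover $\mathcal L\subset U$, and $\|\nabla f(x)\|\ge a_0/T$ for all $x\in\mathcal L$ with $u(x)\le T$.*

*Proof.* The map $F$ is constant outside the compact subset $\{-2\le u\le T+2,\ w\le4\}$ of $U$. It is therefore smooth. By Lemma 5.2, $F$ and its first two derivatives are bounded by absolute constants, which gives $L$, $L_0$ and $J_{\max}$. On $U$ it depends only on $(u,w)$, so $\operatorname{rank}J\le2$ everywhere.

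We have $h\ge1/2$ everywhere, $h=3$ outside $(-1,T+1)$, $h>2$ for $u<0$, and $h=2-u/T$ on $[0,T]$. At $x_0$ we have $u=w=0$, so $\|F(x_0)\|^2=4$. Outside $U$, $\|F\|^2=9$. At points of $U$ with $\zeta<1$ we have $h^2+w^2\ge9$, and hence

$$\|F\|^2\ge9\zeta^2+9(1-\zeta)^2\ge9/2 .$$

Thus every $x\in\mathcal L$ lies in $U$ and satisfies $h^2+w^2\le4$. In particular $0\le u<T+1$, $|w|\le2$, and $\zeta=1$ near $x$.

At such a point $J=F_u\nabla u^T+e_3\nabla w^T$. Here $e_3$ is the third coordinate vector of $\mathbb R^4$, and the partial derivative $F_u$ is orthogonal to $e_3$ with $\|F_u\|\ge h$. The nonzero singular values of $J$ are therefore $\|F_u\|\|\nabla u\|\ge a_0/2$ and $\|\nabla w\|\ge10/\varrho$, where we used $d^2\ge0.3\varrho^2$. Let $\sigma$ be the smaller of these two bounds. Within distance $\sigma/(2L_0)$ of $x$, the second singular value is at least $\sigma/2$, so the rank is exactly two.

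Finally, $\nabla f=hh'\nabla u+w\nabla w$ on $\mathcal L$, and the two terms are orthogonal. For $0\le u\le T$ we have $|hh'|\ge1/T$. ∎

For $0\le j\le T-2$ define the open set

$$O_j=\{x:\ v_i^Tx<1/4\ \text{ for all }i>j\}.$$

**Lemma 5.4.** *Every $x\in O_j\cap\mathcal L$ satisfies $\|\nabla f(x)\|\ge a_0/T$. For $x\in O_j$, the answer to a query $(x,z)$ is a Borel function $\mathcal A_j$ of $x$, $z$ and the numbers $v_i^Tx,\ v_i^Tz$ with $i\le j+1$. The function $\mathcal A_j$ does not depend on the frame.*

*Proof.* Let $x\in O_j$ and $j+2\le u\le T+3$. The index $i=\lfloor u\rfloor-1$ exceeds $j$ and satisfies $v_i^T\psi(u)>1/2$. Hence $\|x-\psi(u)\|>1/4\ge\varrho$. So $d(x)<\varrho$ implies $u(x)<j+2\le T$, and Lemma 5.3 gives the first claim.

It also follows that $F(x)$ is determined by the distances $\|x-\psi(u)\|$ with $u\le j+2$. For these $u$,

$$\|x-\psi(u)\|^2=\|x\|^2-2\sum_{i\le j+1}\phi(u-i)\,v_i^Tx+\sum_i\phi(u-i)^2 .$$

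Thus, on $O_j$, $F$ is a fixed function of $\|x\|^2$ and $(v_i^Tx)_{i\le j+1}$. Since $O_j$ is open, $J(x)z$ is a limit of difference quotients of this function along $x+z/l$, $l\to\infty$. We set this part of $\mathcal A_j$ to zero at arguments where the limit does not exist. ∎

**Theorem 5.5.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $C_0/n\le\tau\le1/C_0$, let $T=\lfloor a_0/(2\tau)\rfloor$, and draw the frame $(v_i)$ uniformly at random. Every forward algorithm that makes at most $c_0n/\tau$ queries succeeds on (5.2) with probability at most $e^{-c_0n}$.*

*Proof.* The hypothesis gives $n\ge C_0^2$. For large $C_0$ we have $T\ge4$ and $T+9\le n/2$. By conditioning on its random seed, we may assume that the algorithm is deterministic. Put $n_q=\lfloor n/1024\rfloor$.

Consider a simulated run made of stages $j=0,\dots,T-2$, with $n_q$ queries in each. A query with $\|x\|>2$ receives the answer $F=(0,0,0,3)$, $Jz=0$. This answer is correct, and $x\notin\mathcal L$, because $\sqrt3+\varrho<2$. Any other query of stage $j$ is answered by $\mathcal A_j$, whether or not $x\in O_j$. Since $x_0$ depends only on vectors with negative index, the simulated run up to the end of stage $j$ depends only on $(v_i)_{i\le j+1}$.

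Fix $j$ and $i>j$. We bound the probability that some query of stage $j$ has $\|x\|\le2$ and $v_i^Tx\ge1/4$.

Suppose first that $i=j+1$, and condition on $(v_l)_{l\le j}$. This fixes the earlier stages. The vector $v_i$ is uniform on the unit sphere of the orthogonal complement $E$ of these vectors, and $n'=\dim E\ge n/2$. Stage $j$ accesses $v_i$ through at most $2n_q$ adaptively chosen inner products.

Project the corresponding vectors onto $E$ and orthonormalize them in order, adding further vectors at the end if necessary. This gives an orthonormal sequence $y_1,\dots,y_{2n_q}$ in which each vector is determined by the preceding inner products. Given those inner products, the remaining component of $v_i$ is uniform on a sphere in the remaining orthogonal complement. By induction, $(v_i^Ty_1,\dots,v_i^Ty_{2n_q})$ has the law of the first $2n_q$ coordinates of a uniform unit vector in $\mathbb R^{n'}$.

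Let $Y$ be the norm of this vector. Then $\mathbb E[Y]\le\sqrt{2n_q/n'}\le1/16$, and $|v_i^Tx|\le2Y$ for each query of the stage with $\|x\|\le2$. A 1-Lipschitz function on the unit sphere of $\mathbb R^{n'}$ exceeds its mean by $z$ with probability at most $2e^{-c_1n'z^2}$, with $c_1>0$ absolute [17, Theorem 5.1.4]. Hence the probability in question is at most

$$\mathbb P(Y\ge1/8)\le2e^{-c_1n/512}.$$

If $i\ge j+2$, condition on $(v_l)_{l\le j+1}$ instead. The queries of stage $j$ are then fixed, and $v_i$ is uniform on the unit sphere of a space of dimension at least $n/2$. The same bound follows.

There are at most $n^2$ pairs $(i,j)$. So, with probability at least $1-2n^2e^{-c_1n/512}$, every query of every stage $j$ has $\|x\|>2$ or $x\in O_j$. On this event all simulated answers are correct by Lemma 5.4, so the actual and simulated runs coincide. None of their first $(T-1)n_q$ queries succeeds, because $a_0/T\ge2\tau$.

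For large $C_0$ and small $c_0$ we have $(T-1)n_q\ge c_0n/\tau$ and $2n^2e^{-c_1n/512}\le e^{-c_0n}$. ∎

Consider the problems of Theorem 4.5 with the constants of Lemma 5.3 and any rank bound $r\ge2$. For $\max\{r,C_0\}/n\le\tau\le1/C_0$, Theorems 4.5 and 5.5 show that their randomized query complexity is $\Theta(n/\tau)$. Algorithm 2.1 with rule (2.3) and $\ell_{\min}=r$ attains it.

## Appendix A

### A.1. Bounds for the sketching matrices

A scaled Gaussian $\ell\times n$ matrix has independent $N(0,1/\ell)$ entries. A 1-hashing matrix has independent columns, each with one uniform random sign in a uniformly chosen row. Each sketch is drawn afresh.

**Lemma A.1.** *Let $\delta_M\in(0,1/2)$ and $\ell_k\ge\lambda(j_k)$. With the sequences (4.1), iteration $k$ is true with conditional probability at least $1-\delta_M$ for:*

1. *scaled Gaussian matrices, with $1-\varepsilon=\delta_M^2/(16e)$ and $\beta=\big(2+\sqrt{2\ln(4/\delta_M)}\big)^2$;*
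2. *1-hashing matrices, with $\ell_{\min}\ge32/\delta_M$, $\varepsilon=1/2$ and $\beta=\big(\frac83\ln(8n/\delta_M)\big)^2$.*

*One may take $\sigma_\dagger=\beta J_{\max}^2$ if $\operatorname{rank}J\le\ell_{\min}$ and $\|J\|\le J_{\max}$ on $\mathcal L$. One may also take $\sigma_\dagger=4\sup_{\mathcal L}\|J\|_F^2/\delta_M$ if this is finite.*

*Proof.* We show that each of the four conditions in Definition 3.3 fails with probability at most $\delta_M/4$. Let $g$ be a fixed unit vector, let $V\in\mathbb R^{n\times p}$ have orthonormal columns, and put $v=\max\{1,p/\ell\}$.

In the Gaussian case, the chi-square Chernoff bound gives

$$\mathbb P(\|Mg\|^2\le y)\le(ye^{1-y})^{\ell/2}\le\sqrt{ey}\qquad(0<y\le1/e),$$

which settles the first condition. By [7, Theorem II.13],

$$\mathbb P\big(\|MV\|>1+\sqrt{p/\ell}+z/\sqrt\ell\big)\le e^{-z^2/2}.$$

Hence $\mathbb P(\|MV\|^2>\beta v)\le\delta_M/4$.

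In the hashing case, two columns share a row with probability $1/\ell$. So $\|Mg\|^2$ has mean $1$ and variance at most $2/\ell$, and $\mathbb P(\|Mg\|^2<1/2)\le8/\ell$. Further, $MV=\sum_iZ_i$, where $Z_i$ is column $i$ of $M$ times row $i$ of $V$. The $Z_i$ are independent and centered, with

$$\|Z_i\|\le1,\qquad\sum\mathbb E[Z_iZ_i^T]=(p/\ell)I,\qquad\sum\mathbb E[Z_i^TZ_i]=I .$$

The matrix Bernstein inequality [16, Theorem 1.6] gives

$$\mathbb P(\|MV\|\ge z)\le(\ell+p)\exp\Big(-\frac{z^2/2}{v+z/3}\Big).$$

For $z^2=\beta v$ this is at most $2n\exp(-3\sqrt\beta/8)=\delta_M/4$.

Now take for $V$ orthonormal bases of the range of $P(x_k)$, of $\mathbb R^n$, and of the range of $J_k^T$. The second choice of $\sigma_\dagger$ follows from $\mathbb E\|MJ^T\|_F^2=\|J\|_F^2$ and Markov's inequality. ∎

Thus Theorem 4.5 also holds for 1-hashing, with $\ell_{\min}$ above a constant and with $C$ multiplied by a power of $\log n$.

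For a uniformly random balanced 1-hashing matrix, two columns share a row with probability at most $(\lceil n/\ell\rceil-1)/(n-1)\le1/\ell$. The variance bound is therefore unchanged. Also $\|M\|^2\le2n/\ell$ surely, so $\beta=2$ is valid for the pair $(n,0)$.

### A.2. Proof of Lemma 3.8

Let $k_1$ be the first steep index. The $i$-th *run* consists of the iterations from $k_i$ up to and including the first successful one. Let $k_{i+1}$ be the first steep index after this run, with $k_{i+1}=\infty$ if there is none. Steepness of iteration $k$ is $\mathcal F_k$-measurable, so the $k_i$ are stopping times. Put $\mathcal G_i=\mathcal F_{k_i}$. Every steep iteration belongs to a run. During a run the iterate is fixed and the level rises by one at each failure.

Suppose $k_i<\infty$. By monotonicity, the levels $j\ge j_*$ with $t(j)K\|g_{k_i}\|b(j)>\bar\mu$ are $j_*,\dots,j_*+d_i-1$ for some integer $d_i\ge1$. Put

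$$\omega_i=b(j_*)/b(j_*+d_i-1)\ge1 .$$

Both $d_i$ and $\omega_i$ are $\mathcal G_i$-measurable. Let $I_i$ be the indicator that all iterations of the run are true. If $k_i=\infty$, put $d_i=I_i=0$ and $\omega_i=1$. Then

$$S\le\sum_id_i,\qquad S\le\sum_{k\ \mathrm{steep}}\frac{b(j_*)}{b(j_k)}\le\sum_id_i\omega_i. \tag{A.1}$$

For $k_i<\infty$, compare the inequality at level $j_*+d_i-1$ with (3.2) at level $j_*$. This gives

$$\|g_{k_i}\|>\tau\,\gamma^{1-d_i}\,\omega_i .$$

If $I_i=1$, Lemma 3.6 shows that the run ends with a true success at a level at most $j_*+d_i$. By Lemma 3.5, this success decreases $f$ by at least

$$c\,\xi\,t(j_*)\gamma^{d_i}\|g_{k_i}\|^2\ge c\,\xi\,\gamma^2t(j_*)\tau^2\cdot\gamma^{-d_i}\omega_i^2 .$$

Summing over the runs gives $\sum_iI_i\gamma^{-d_i}\omega_i^2\le H$. The variables $R_i=I_i\gamma^{-\nu d_i}$ therefore satisfy

$$0\le R_i\le H^\nu,\qquad\sum_iR_i\le\sum_iR_i\omega_i\le H. \tag{A.2}$$

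If iterations $k_i,\dots,k_i+d_i$ are all true, then the run ends among them and $I_i=1$. Given $\mathcal G_i$, this has probability at least $(1-\delta_M)^{d_i+1}$. Using $e^y\ge ey$ and $1-\delta_M>1/2$, we obtain

$$\mathbb E[R_i\mid\mathcal G_i]\ge(1-\delta_M)\,e^{\vartheta d_i}\ge\vartheta d_i\qquad\text{on }\{k_i<\infty\}. \tag{A.3}$$

The inequality $\mathbb E[R_i\mid\mathcal G_i]\ge\vartheta d_i$ is trivial on $\{k_i=\infty\}$. Multiply it by $\omega_i$, sum, and use (A.2). This gives $\vartheta\,\mathbb E[\sum_id_i\omega_i]\le H$, and the first claim follows from (A.1).

For the tail, we use $e^{-y}\le1-y/2$ on $[0,1]$. By (A.2) and (A.3),

$$\mathbb E\big[e^{-R_i/H^\nu}\mid\mathcal G_i\big]\le e^{-\vartheta d_i/(2H^\nu)} .$$

Since $R_i$ is $\mathcal G_{i+1}$-measurable, repeated conditioning gives, for every $l$,

$$\mathbb E\exp\Big(H^{-\nu}\sum_{i\le l}\big(\vartheta d_i/2-R_i\big)\Big)\le1 .$$

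By (A.1), (A.2) and monotone convergence, $\mathbb E\exp(\vartheta S/(2H^\nu))\le\exp(H^{1-\nu})$. Markov's inequality yields

$$\mathbb P(S\ge z)\le\exp\big(-(\vartheta z/2-H)/H^\nu\big),$$

which implies the second claim for $z\ge4H/\vartheta$. ∎

### A.3. Proof of Lemma 5.2

At most three terms of $\psi(u)$ are nonzero, so the first three derivatives of $\psi$ are bounded by an absolute constant $A_1$.

Let $-3\le u<u'\le T+3$, and choose $i$ with $u'-i\in[1/4,5/4)$. The function $\phi$ is nondecreasing on $(-\infty,5/4]$, and $\phi'$ has a positive minimum on $[1/8,5/4]$. Hence, for an absolute $a_1>0$,

$$\|\psi(u')-\psi(u)\|\ge\phi(u'-i)-\phi(u-i)\ge a_1\min\{u'-u,1\}.$$

In particular $\|\psi'\|\ge a_1$.

Let $2\varrho<a_1$ and $d(x)<\varrho$. Any two parameters $u$ with $\|x-\psi(u)\|<\varrho$ differ by at most $2\varrho/a_1$. On the interval that they span, $\|x-\psi(u)\|\le\varrho(1+2A_1/a_1)$. The second derivative in $u$ of $\frac12\|x-\psi(u)\|^2$ is

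$$\Theta=\|\psi'(u)\|^2-(x-\psi(u))^T\psi''(u).$$

For a small enough absolute $\varrho\le1/4$, it lies in $[a_1^2/2,\,2A_1^2]$ on this interval. The minimizer is therefore unique, and uniqueness together with compactness of the parameter interval gives its continuity.

On $U$ we have $(x-\psi(u))^T\psi'(u)=0$. The implicit function theorem shows that $u$ and $w$ are smooth, with

$$\nabla u=\psi'(u)/\Theta,\qquad\nabla w=20\,(x-\psi(u))/\varrho^2 .$$

These vectors are orthogonal and bounded by absolute constants, and $\|\nabla u\|\ge a_0:=a_1/(2A_1^2)$. Differentiating them once more produces only sums of products of $I$, $\psi'$, $\psi''$, $\psi'''$, $x-\psi$, $\nabla u$ and $1/\Theta$. All of these are bounded in norm by absolute constants. ∎
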